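# The Price of One-Way Communication in Cooperative Bandits with Arm-Access Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn over a directed network often have access to different subsets of arms. For strongly connected networks, Makridis and Charalambous recently gave a logarithmic regret bound for each agent. We improve this bound and solve the problem on arbitrary digraphs, up to a constant factor. Our finite-time bound has a smaller leading constant and no mixing term, and we compute the exact asymptotic regret of every agent. Without strong connectivity, an upstream agent may have to explore for agents whose needs it can never learn. We show that one policy can be asymptotically optimal on all instances, for every access pattern, if and only if no agent reaches two mutually unreachable agents. On every digraph, the smallest achievable ratio to the instance-wise optimum equals an explicit graph parameter up to constants, for Bernoulli means bounded away from 0 and 1. Over networks with $N\ge 2h$ agents and at most $h$ levels of strongly connected components, the worst ratio is $\Theta(N^{1-3^{1-h}})$.

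**Keywords:** multi-armed bandits, multi-agent, directed graphs, arm-access constraints, competitive analysis

## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner must sample inferior arms in order to rule them out. Lai and Robbins [2] determined how many samples this takes, and the KL-UCB index attains their bound [3, 4]. When several agents face the same arms, a sample taken by one agent serves all those who hear about it. The question then becomes who should take it.

Most work on cooperative bandits lets every agent pull every arm. Consensus methods cover undirected [5] and strongly connected directed networks [6]. On connected undirected networks, message passing gives asymptotically optimal total regret [7] and nearly optimal individual regret [8].

Agent-specific arm sets were studied by Yang et al. [9]. Wang et al. [10] observed that an arm that is optimal for one agent can be explored at no cost. Baek and Farias [11] found the exact optimal total regret for a central decision maker with Gaussian rewards and distinct means. Blanchard and Goyal [12] determined the min-max individual regret up to logarithmic factors when all rewards are public. Makridis and Charalambous [1] combined arm-access constraints with strongly connected digraphs. Their main theorem bounds the regret of agent $i$ by

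$$\sum_{k}\Big(\frac{16\alpha\log(T\hat g_i^k(T))}{\Delta_i^k}+4c_P+\Delta_i^k\Big)+2T^{1-\alpha}.\tag{1}$$

The sum runs over its suboptimal arms, whose gaps are $\Delta_i^k$. Here $\alpha>1$, $c_P$ is a mixing constant, and $\hat g_i^k$ estimates the number of agents with access to arm $k$.

In these works on arm-access constraints, information can travel between any two agents. One-way links change the problem. Suppose a hub broadcasts to $m$ leaves, and each agent compares a common arm with a private one. Sampling at the hub is efficient, because it serves every leaf. However, the hub cannot see the leaves' private arms, so it does not know how many samples they need. If it oversamples by a factor $\lambda$ and they need nothing more, it loses a factor $\lambda$. If they need twice what it supplied, they lose a factor of order $m/\sqrt\lambda$. The two losses balance at $m^{2/3}$.

This paper determines that loss for every digraph. Our contributions are as follows.

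- We improve (1) on every digraph. The new bound has no network term and is accompanied by each agent's exact asymptotic constant (Theorem 1).
- We characterize the digraphs on which the instance-wise optimal regret can be attained on all instances at once (Theorem 2(a)).
- Our main result determines, up to constants, the best possible ratio to this optimum on every digraph (Theorem 2(b)). The lower bound holds even when the agents know the graph, the access matrix and the horizon. The worst ratios for $1,2,3,\dots$ levels have orders $1,N^{2/3},N^{8/9},\dots$ (Corollary 1).

Several ideas come from earlier work. Tracking an estimated optimal allocation is used in [11, 15], and covering programs arise for bandits with side observations [16]. Jung, Kannan and Lutz [13] showed that a UCB learner supplies logarithmically many samples and that an observer can have bounded regret. Madhushani and Leonard [14] proposed letting hubs explore more, in undirected networks with full access. Comparing local decisions with a full-information optimum goes back to [17], and was studied on acyclic information graphs in [18].

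## 2 Preliminaries

### 2.1 Mathematical Notation

Subscripts refer to agents and superscripts to arms. We write $(x)_+=\max(x,0)$ and $f(t)=\log t+2\log\log(et)$. The function $f$ is increasing, $f(t)\sim\log t$, $f(t)\le3\log t$, and $\sum_{t\ge1}e^{-f(t)}\le2$.

The Bernoulli divergence is $\mathrm{kl}(p,q)=\int_p^q\frac{v-p}{v(1-v)}\,dv$. This formula gives

$$\mathrm{kl}(p,q)\ge2(q-p)^2,\qquad \mathrm{kl}(p,q)\ge \mathrm{kl}(p,q-\epsilon)+2\epsilon^2\quad(0\le\epsilon\le q-p).\tag{2}$$

It also gives $\mathrm{kl}(p,q)\le(q-p)^2/\beta$ for $p,q\in(\beta,1-\beta)$.

### 2.2 Network Model

The $N$ agents are the vertices of an arbitrary digraph $\mathcal G$, and a message crosses one edge per round. We write $j\preceq i$, and call $j$ an *ancestor* of $i$, if $j=i$ or there is a directed path from $j$ to $i$.

This relation partially orders the strongly connected components, which we call *components*. An *antichain* is a nonempty set of pairwise incomparable components. The *depth* of $\mathcal G$ is the largest number of components in a chain. A *fork* consists of an agent and two agents that it reaches, neither of which reaches the other. Strongly connected digraphs, directed paths and in-trees have no fork.

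### 2.3 Problem Formulation

There are $K$ arms. In round $t$, agent $i$ pulls an arm $a_i(t)$ from its nonempty set $\mathcal K_i$. These sets form the *access matrix*.

**Assumption 1.** Rewards lie in $[0,1]$ and are independent across agents, arms and rounds. All rewards of arm $k$ have the same distribution, with mean $\mu^k\in(0,1)$. Equal means are allowed.

Let $n_i^k(T)$ count the pulls of $k$ by $i$ up to round $T$. For $k\in\mathcal K_i$, put

$$\mu_i^\star=\max_{l\in\mathcal K_i}\mu^l,\qquad\Delta_i^k=\mu_i^\star-\mu^k,\qquad d_i^k=1/\mathrm{kl}(\mu^k,\mu_i^\star)\in(0,\infty].$$

We call $d_i^k$ the *demand* of $i$ for $k$. As in [1], the individual and network regrets are $R_i(T)=\sum_{k\in\mathcal K_i}\Delta_i^kn_i^k(T)$ and $R(T)=\sum_iR_i(T)$.

A *policy* determines each agent's actions and messages from its own past rewards, the messages it has received, and a random seed that may be shared. We will use the following immediate consequence.

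**Locality.** The joint law of the histories of the ancestors of $i$ depends only on the arms accessible to those ancestors.

In all lower bounds, messages are unrestricted and the agents may know $\mathcal G$, the access matrix and $T$.

### 2.4 Cooperative MAB under One-Way Communication

Let $\mathcal U^k$ be the set of agents $i$ such that $k\in\mathcal K_i$ and $k$ is optimal for no ancestor of $i$. If $i\in\mathcal U^k$, then every ancestor of $i$ with access to $k$ is also in $\mathcal U^k$.

An *allocation* is an array $y_i^k\ge0$ that vanishes unless $i\in\mathcal U^k$. It is *feasible* if

$$\sum_{j\preceq i}y_j^k\ge d_i^k\qquad\text{for all }k\text{ and all }i\in\mathcal U^k.\tag{3}$$

Its *cost* is $\sum_{i,k}\Delta_i^ky_i^k$. Let $\mathrm{LP}(\mu)$ be the least cost of a feasible allocation.

Fix $\beta\in(0,1/4]$, and let $\mathcal M_\beta$ be the set of Bernoulli instances with means in $(\beta,1-\beta)$. Lemma 6 shows that $\mathrm{LP}(\mu)$ is exactly the best coefficient of $\log T$ that a consistent policy can achieve at $\mu$. For $\rho\ge1$, a policy is *$\rho$-competitive* if

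$$\limsup_{T\to\infty}\frac{\mathbb E_\mu R(T)}{\log T}\le\rho\,\mathrm{LP}(\mu)\qquad\text{for all }\mu\in\mathcal M_\beta.$$

The *price* $\Pi_\beta(\mathcal G)$ is the infimum of those $\rho$ for which every access matrix admits a $\rho$-competitive policy.

The price turns out to be governed by the following parameter. Let $\kappa(\mathcal G)$ be the least $\kappa$ for which the components have weights $\lambda_S\ge1$ satisfying

$$|I|\,\min_{S'\in I}\lambda_{S'}^{3/2}\le\kappa\,\lambda_S^{1/2}\quad\text{for all }S\text{ and all antichains }I\subseteq\{S':S\preceq S'\}.\tag{4}$$

Taking $I=\{S\}$ gives $\lambda_S\le\kappa$, so the minimum is attained by compactness. The weight $\lambda_S$ will be the factor by which $S$ oversamples.

## 3 Algorithm Development

Our algorithm, Quota-KLUCB, combines KL-UCB on pooled data with quotas that decide who explores. Each agent knows its arm set, its own identifier and the identifiers of its in-neighbors.

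### 3.1 Pooled statistics

The *record* of an agent contains this static information, a time stamp, and its own pull count and reward sum for each arm. Every agent keeps a table of the latest record it has seen from each agent, itself included. It sends the whole table to its out-neighbors after every round. With $D=N$, the table of $i$ at the start of round $t$ therefore covers all pulls made by its ancestors up to round $t-D$.

Let $\hat n_i^k(t)$ and $\hat\mu_i^k(t)$ be the number and the average of the rewards of arm $k$ covered by that table. An empty average is $0$. The indices are

$$Q_i^k(t)=\max\{q\in[\hat\mu_i^k(t),1]:\hat n_i^k(t)\,\mathrm{kl}(\hat\mu_i^k(t),q)\le f(t)\},\qquad Q_i(t)=\max_{k\in\mathcal K_i}Q_i^k(t),$$

with the convention $0\cdot\infty=0$.

### 3.2 Exploration plans

We first describe the desired allocations as functions of $\mu$. Fix $k$ and consider only components that meet $\mathcal U^k$. For such a component $S$, let $\mathcal P_S^k$ be the set of agents of $S\cap\mathcal U^k$ with the smallest gap for $k$. Denote their common gap and demand by $\Delta_S^k$ and $d_S^k$. This is the largest demand in $S$.

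A plan assigns an amount $x_S^k$ to $S$ and divides it equally:

$$x_i^k=x_S^k/|\mathcal P_S^k|\ \text{ for }i\in\mathcal P_S^k,\qquad x_i^k=0\ \text{ for all other agents}.\tag{5}$$

**Greedy plan.** Each component supplies what its ancestors have not:

$$x_S^k=\Big(d_S^k-\sum_{S'\prec S}x_{S'}^k\Big)_+.\tag{6}$$

This allocation is feasible, and $x_i^k\le\Lambda_id_i^k$ with $\Lambda_i=1$.

**Hedged plan.** Take weights attaining $\kappa(\mathcal G)$ in (4). They depend only on $\mathcal G$, and each agent carries its weight in its record. We omit the superscript $k$.

Round the demands up to $\bar d_S=2^{\lceil\log_2d_S\rceil}$. Call $S$ a *leader* if $\bar d_S>\bar d_{S'}$ for all $S'\prec S$. Non-leaders receive $x_S=0$. For leaders, set recursively

$$b_S=\lambda_S\bar d_S,\qquad Z_S=b_S+\sum_{S'\prec S}x_{S'},\qquad x_S=b_S^2/Z_S.\tag{7}$$

For a leader $S$ we have $\sum_{S'\preceq S}x_{S'}=Z_S-b_S+b_S^2/Z_S$. The AM–GM inequality and $b_S\le Z_S$ give

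$$\max\{b_S,\tfrac34Z_S\}\le\sum_{S'\preceq S}x_{S'}\le Z_S.\tag{8}$$

For any $S$, choose a $\preceq$-minimal element $\pi(S)$ of $\{S'\preceq S:\bar d_{S'}\ge\bar d_S\}$. It is a leader, and (8) applied to $\pi(S)$ shows that the plan is feasible. Also, $x_i^k\le\Lambda_id_i^k$ with $\Lambda_i=2\lambda_S$ for $i\in S$.

In both plans, $x_i^k$ depends only on the ancestors of $i$ and on the means of their arms. We call these arms *visible* to $i$.

### 3.3 Distributed quota estimation

Let $\eta_t=(1+f(t))^{-1/4}$. Agent $i$ merges nearly equal estimates by setting, for each visible arm $k$,

$$\tilde\mu^k=\max\{\hat\mu_i^l(t):l\text{ visible},\ \hat\mu_i^l(t)\le\hat\mu_i^k(t)+\eta_t\}.$$

Its *quota* $\hat x_i^k(t)$ is its share under the chosen plan, evaluated at $\tilde\mu$. For the hedged plan, it rounds an estimated demand $\tilde d$ to $2^{\lceil\log_2\tilde d-\eta_t\rceil}$.

All its quotas are $0$ if a visible estimate equals $0$ or $1$, or if some in-neighbor listed in its table has no record there yet. The second case ends after a deterministic number of rounds.

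### 3.4 KL-UCB with quotas

An arm $k\in\mathcal K_i$ is *eligible* in round $t$ if $n_i^k(t-1)<\hat x_i^k(t)f(t)$ and

$$n_i^k(t-1)\,\mathrm{kl}\big(\hat\mu_i^k(t),Q_i(t)\big)\le\Lambda_if(t).\tag{9}$$

Condition (9) limits the damage caused by a wrong quota.

> **Algorithm 1: Quota-KLUCB (agent $i$).** For $t=1,2,\dots$:
> 1. Compute the indices and quotas from the table.
> 2. If $t$ is even and some arm is eligible, pull an eligible arm with the smallest $n_i^k(t-1)$ (a *quota pull*).
> 3. Otherwise, pull an arm of $\mathcal K_i$ with the largest $Q_i^k(t)$ (an *index pull*).
> 4. Update the agent's own record, send the table, and merge the tables received.
>
> Ties are broken by a fixed rule.

**Remark 1.** The greedy plan needs neither $N$, $T$ nor out-degrees. Unlike the algorithm of [1], it uses identifiers and stores $O(N(N+K))$ numbers. Messages can be shortened by sending a frozen copy of the table in pieces over a fixed number of rounds and merging it on completion. This changes only $D$, which appears in none of our bounds.

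## 4 Analysis

Sections 4.1–4.3 show that the algorithm realizes its plan. Sections 4.4–4.6 compare the plans with arbitrary policies. Lemmas 1–4 hold for any constants $\Lambda_i\ge1$ and any quotas computed from the tables.

### 4.1 Concentration of Pooled Samples

We use two standard bounds for the averages $\bar X_n$ of i.i.d. variables in $[0,1]$ with mean $\mu$:

$$\mathbb P(\bar X_n\le p)\le e^{-n\,\mathrm{kl}(p,\mu)}\ \ (p\le\mu),\qquad\mathbb P(\exists m\ge n:|\bar X_m-\mu|>\epsilon)\le2e^{-2n\epsilon^2}.\tag{10}$$

The first is from [19]. The second follows from the maximal inequality for the supermartingales $\exp(\pm4\epsilon m(\bar X_m-\mu)-2m\epsilon^2)$. The next two lemmas adapt the single-agent analysis in [4, Ch. 10].

**Lemma 1** (Pooled confidence bounds). *For each agent $i$, visible arm $k$ and $\epsilon>0$, there are nonnegative random variables $L_i$ and $M_i^k$ with means at most $\epsilon^{-2}$, and an integrable $H_i^k$, such that:*

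1. *$Q_i(t)\ge\mu_i^\star-\epsilon$ whenever $t>L_i$;*
2. *$|\hat\mu_i^k(t)-\mu^k|\le\epsilon$ whenever $\hat n_i^k(t)>M_i^k$;*
3. *$|\hat\mu_i^k(t)-\mu^k|\le\hat n_i^k(t)^{-1/3}$ whenever $\hat n_i^k(t)>H_i^k$.*

*Proof.* Order the agent–round pairs $(j,\tau)$ with $j\preceq i$ by the round in which they enter the table of $i$, then by $\tau$, then by $j$. This order is deterministic. Tables are merged whole, so every pair known to $j$ at the start of round $\tau$ reaches $i$ no later than $(j,\tau)$ does. Hence $a_j(\tau)$ is determined by the rewards at earlier pairs.

By optional skipping, the rewards of arm $k$ in this order are i.i.d. If the sequence is finite, we extend it by independent draws. Writing $\bar X_n$ for its averages, we have $\hat\mu_i^k(t)=\bar X_{\hat n_i^k(t)}$.

Let $M_i^k$ be the last $n$ with $|\bar X_n-\mu^k|>\epsilon$, and $H_i^k$ the last $n$ with $|\bar X_n-\mu^k|>n^{-1/3}$. Each is $0$ if there is no such $n$. By (10), $\mathbb EM_i^k\le\sum_n2e^{-2n\epsilon^2}\le\epsilon^{-2}$ and $\mathbb EH_i^k\le\sum_n2ne^{-2n^{1/3}}<\infty$.

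Now take the sequence of an optimal arm of $i$. Call $t$ bad if some $n\ge1$ has $\bar X_n<\mu_i^\star-\epsilon$ and $n\,\mathrm{kl}(\bar X_n,\mu_i^\star-\epsilon)>f(t)$. The bad rounds form an initial segment, and part 1 holds with $L_i$ equal to its length. By (2), such an $n$ satisfies $n\,\mathrm{kl}(\bar X_n,\mu_i^\star)>f(t)+2n\epsilon^2$. Thus $\mathbb EL_i\le\sum_{t,n}e^{-f(t)-2n\epsilon^2}\le\epsilon^{-2}$. ∎

**Lemma 2** (Upper bound on suboptimal pulls). *If $\Delta=\Delta_i^k>0$, there is a random variable $Y\ge0$ with $\mathbb EY\le32/\Delta^2$ such that*

$$n_i^k(T)\le1+Y+2\Lambda_if(T)/\Delta^2\qquad\text{for all }T.$$

*Proof.* Take $\epsilon=\Delta/4$ and $Y=L_i+M_i^k$. Quota pulls of $k$ satisfy (9) by definition. Index pulls satisfy it because $Q_i(t)=Q_i^k(t)$ and $n_i^k(t-1)\le\hat n_i^k(t)$.

Suppose $k$ is pulled in round $t\le T$ with $n_i^k(t-1)>Y$. Then $t>L_i$ and $\hat n_i^k(t)>M_i^k$, so $Q_i(t)-\hat\mu_i^k(t)\ge\Delta/2$. By (2) and (9), $n_i^k(t-1)\le2\Lambda_if(T)/\Delta^2$. ∎

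### 4.2 Tracking of the Exploration Plan

We say that a statement holds *ultimately* if it holds for all $t\ge\Theta$, where $\Theta\ge1$ is a random time with $\mathbb E\log\Theta<\infty$. This notion is preserved by finite conjunctions and fixed time shifts. If $M$ is integrable and $c>0$, then ultimately $cf(t/2)>M$.

**Lemma 3** (Supply of samples).

1. *If $j\preceq i$, $k\in\mathcal K_j$ and $0<z<d_j^k$, then ultimately $\hat n_i^k(t)\ge zf(t)$.*
2. *There is a constant $c$ such that ultimately $|\hat\mu_i^k(t)-\mu^k|\le cf(t)^{-1/3}$ for all arms visible to $i$.*
3. *For each $\epsilon>0$, ultimately $|Q_i(t)-\mu_i^\star|\le\epsilon$.*
4. *If $z>d_i^k$, then ultimately every index pull of $k$ by $i$ has $\hat n_i^k(t)<zf(t)$.*
5. *If $j\preceq i$, $k\in\mathcal K_i\cap\mathcal K_j$ and $\mu_j^\star<\mu_i^\star$, then ultimately $i$ makes no index pull of $k$.*

*Proof.* For part 1, choose $\epsilon\in(0,\mu^k)$ so that $q=\mu_j^\star+2\epsilon<1$ and $z\,\mathrm{kl}(\mu^k-\epsilon,q)<1$.

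Suppose an odd round $\tau\le t$ has $Q_j(\tau)>q$. The arm $l$ pulled by $j$ then has index above $\mu^l+2\epsilon$. By Lemma 1 and (2), $\hat n_j^l(\tau)\le\max\{M_j^l,f(t)/(2\epsilon^2)\}$. Each such pull increases $\hat n_j^l$, so there are at most $\sum_{l\in\mathcal K_j}(1+M_j^l+f(t)/(2\epsilon^2))$ such rounds.

Ultimately this is less than the number of odd rounds in $(t/2,t]$. Some $\tau$ in that interval therefore has $Q_j^k(\tau)\le q<1$, which implies

$$\hat\mu_j^k(\tau)\le q,\qquad\hat n_j^k(\tau)\,\mathrm{kl}(\hat\mu_j^k(\tau),q)\ge f(t/2).$$

In particular $\hat n_j^k(\tau)\ge f(t/2)/\mathrm{kl}(0,q)$, which ultimately exceeds $M_j^k$. Then $\hat\mu_j^k(\tau)\ge\mu^k-\epsilon$, and so $\hat n_j^k(t)\ge f(t/2)/\mathrm{kl}(\mu^k-\epsilon,q)$. Part 1 follows because $\hat n_i^k(t)\ge\hat n_j^k(t-D)$ and $f((t-D)/2)\sim f(t)$.

Part 2 follows from part 1 and Lemma 1(3).

In part 3, the lower bound is Lemma 1(1). For the upper bound, let $q\in(\mu_i^\star,1)$ and $l\in\mathcal K_i$, and choose $z<d_i^l$ with $z\,\mathrm{kl}(\mu^l,q)>1$. By parts 1 and 2, ultimately $\hat\mu_i^l(t)<q$ and $\hat n_i^l(t)\,\mathrm{kl}(\hat\mu_i^l(t),q)>f(t)$. Hence $Q_i^l(t)<q$.

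An index pull of $k$ has $\hat n_i^k(t)\,\mathrm{kl}(\hat\mu_i^k(t),Q_i(t))\le f(t)$, so parts 2 and 3 give part 4. In part 5 we have $d_i^k<d_j^k$, and we apply parts 1 and 4 with $z$ between these values. ∎

**Lemma 4** (Quota tracking). *Let $x$ be a feasible allocation. Suppose that $x_i^k\le\Lambda_id_i^k$ and $\hat x_i^k(t)\to x_i^k$ almost surely for all pairs with $\Delta_i^k>0$. Then $\mathbb En_i^k(T)/\log T\to x_i^k$ for all these pairs.*

*Proof.* By Lemma 2 and dominated convergence, it suffices to prove almost sure convergence.

If $k$ is eligible for $i$ in an even round $\tau\le t$, then $i$ pulls an arm that it has pulled at most $n_i^k(t)$ times before. There are therefore at most $K(1+n_i^k(t))=O(\log t)$ such rounds. So for large $t$, arm $k$ is ineligible in some even round $\tau\in(t/2,t]$. By Lemma 3,

$$n_i^k(t)\ge f(\tau)\min\Big\{\hat x_i^k(\tau),\frac{\Lambda_i}{\mathrm{kl}(\hat\mu_i^k(\tau),Q_i(\tau))}\Big\}=(x_i^k-o(1))\log t.\tag{11}$$

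For the upper bound, it suffices to show that $n_i^k(t-1)\le(x_i^k+o(1))\log t$ at the rounds $t$ in which $i$ pulls $k$. This is immediate for quota pulls.

If $i\notin\mathcal U^k$, some ancestor $j$ with access to $k$ has $\mu_j^\star=\mu^k<\mu_i^\star$. Index pulls then stop, by Lemma 3(5). If $i\in\mathcal U^k$, then Lemma 3(4), (11) and (3) give, at an index pull,

$$(d_i^k+o(1))\log t\ge n_i^k(t-1)+\sum_{j\preceq i,\,j\ne i}n_j^k(t-D)\ge n_i^k(t-1)+(d_i^k-x_i^k-o(1))\log t.$$

This is the required bound. ∎

**Lemma 5** (Convergence of the quotas). *Ultimately, $\tilde\mu$ has the same ordering and the same ties as $\mu$ on the visible arms. For both plans, $\hat x_i^k(t)\to x_i^k$ almost surely.*

*Proof.* By Lemma 3(2), ultimately all estimation errors are below $\eta_t/2$, while distinct means differ by more than $2\eta_t$. Then $\tilde\mu^k$ is the largest $\hat\mu_i^l(t)$ over visible arms with $\mu^l=\mu^k$. This proves the first statement and gives $|\tilde\mu^k-\mu^k|\le cf(t)^{-1/3}$.

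The sets $\mathcal U^k$ and $\mathcal P_S^k$ depend only on the ordering and the ties, so they are eventually correct among the ancestors of $i$. Each estimated demand satisfies $\log_2\tilde d=\log_2d+o(\eta_t)$. Hence $\log_2\tilde d-\eta_t$ tends to $\log_2d$ from below, and its ceiling eventually equals $\lceil\log_2d\rceil$. The hedged quotas are therefore eventually exact. The greedy quotas converge because (6) is continuous in the demands. ∎

### 4.3 Individual Regret of Quota-KLUCB

**Theorem 1.** *On any digraph and with any access matrix, let the agents run Algorithm 1 with either plan $x$. Under Assumption 1, every agent $i$ satisfies the following.*

*(a) For all $T$,*

$$\mathbb ER_i(T)\le\sum_{k:\Delta_i^k>0}\Big(\frac{2\Lambda_if(T)+32}{\Delta_i^k}+\Delta_i^k\Big).$$

*(b) $\displaystyle\lim_{T\to\infty}\mathbb ER_i(T)/\log T=\sum_k\Delta_i^kx_i^k$.*

*(c) Under the greedy plan, $\sup_T\mathbb En_i^k(T)<\infty$ whenever some ancestor $j$ has $k\in\mathcal K_j$ and $\mu_j^\star<\mu_i^\star$.*

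*Proof.* Part (a) follows from Lemma 2, and part (b) from Lemmas 4 and 5.

For (c), we first check that the hypothesis forces $x_i^k=0$. This is clear unless $i\in\mathcal P_S^k$ for its component $S$. In that case $j$ lies in a component $S'\prec S$ with $d_{S'}^k>d_S^k$, and (6) gives $x_S^k=0$.

The hypothesis depends only on the ordering of the means. So by Lemma 5, the quota $\hat x_i^k(t)$ is ultimately zero. By Lemma 3(5), agent $i$ then never pulls $k$ after some time $\Theta$ with $\mathbb E\log\Theta<\infty$. Apply Lemma 2 at $T=\Theta$ and take expectations. ∎

**Remark 2.** For the greedy plan, $\Lambda_i=1$. Since $2f(T)+32\le16\log T$ for $T\ge15$, bound (a) is smaller than (1) whenever $T\ge15$ and $\hat g_i^k(T)\ge1$. On a strongly connected digraph, with its single component $S$, part (b) reads

$$\lim_{T\to\infty}\frac{\mathbb ER_i(T)}{\log T}=\sum_{k:\,i\in\mathcal P_S^k}\frac{\Delta_i^k}{|\mathcal P_S^k|\,\mathrm{kl}(\mu^k,\mu_i^\star)}.\tag{12}$$

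An agent thus pays only for arms that no other agent can explore more cheaply, and it shares this cost with the agents tied with it. The sum of (12) over all agents is the Bernoulli form of the centralized constant of [11].

### 4.4 Cost of the Exploration Plans

A policy is *consistent* if $\mathbb E_\mu R(T)=o(T^a)$ for all $a>0$ and $\mu\in\mathcal M_\beta$. Every competitive policy is consistent.

**Lemma 6** (The benchmark). *If a policy is consistent, $\mu\in\mathcal M_\beta$ and $\Delta_i^k>0$, then*

$$\liminf_{T\to\infty}\sum_{j\preceq i}\frac{\mathbb E_\mu n_j^k(T)}{\log T}\ge d_i^k.\tag{13}$$

*Consequently, $\liminf_T\mathbb E_\mu R(T)/\log T\ge\mathrm{LP}(\mu)$. For each fixed $\mu$, some consistent policy has $\mathbb E_\mu R(T)/\log T\to\mathrm{LP}(\mu)$.*

*Proof.* We apply the argument of [2] to the ancestors of $i$, who receive no messages from other agents. Let $P$ be the law of their joint history. Let $P'$ be this law when $\mu^k$ is replaced by $q\in(\mu_i^\star,1-\beta)$. The chain rule gives $\mathrm{KL}(P,P')=\mathrm{kl}(\mu^k,q)\sum_{j\preceq i}\mathbb E_\mu n_j^k(T)$.

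The Bretagnolle–Huber inequality [4, Thm. 14.2] states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any event $A$. For $A=\{n_i^k(T)>T/2\}$, consistency and Markov's inequality make the left side $o(T^{a-1})$. Letting $a\downarrow0$ and $q\downarrow\mu_i^\star$ proves (13).

For $\epsilon\in(0,1)$ and large $T$, the values $\mathbb E_\mu n_i^k(T)/((1-\epsilon)\log T)$ with $i\in\mathcal U^k$ therefore form a feasible allocation. This gives the second statement.

For the last statement, run Algorithm 1 with constant quotas equal to an optimal allocation for $\mu$, and with sufficiently large $\Lambda_i$. Lemma 2 gives consistency, and Lemma 4 gives the limit. ∎

For the next two lemmas, fix an arm and omit its superscript. Let $y$ be an optimal allocation and put $y_S=\sum_{i\in S}y_i$. Over the components meeting $\mathcal U^k$,

$$\sum_{S'\preceq S}y_{S'}\ge d_S,\qquad\sum_S\Delta_Sy_S\le\sum_i\Delta_iy_i.\tag{14}$$

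Costs add over arms, so it suffices to compare $\sum_S\Delta_Sx_S$ with $\sum_S\Delta_Sy_S$.

**Lemma 7** (Cost of the greedy plan). *If $\mathcal G$ has no fork, the greedy plan costs exactly $\mathrm{LP}(\mu)$.*

*Proof.* If $x_S>0$, then $\sum_{S'\preceq S}x_{S'}=d_S$. By feasibility, every $S'\preceq S$ then has $d_{S'}\le d_S$, that is, $\Delta_{S'}\ge\Delta_S$.

For $v\ge0$, let $S_1,\dots,S_r$ be the $\preceq$-maximal components among those with $x_S>0$ and $\Delta_S>v$. Since there is no fork, their sets of ancestors are disjoint. All these ancestors have gaps above $v$. By (14),

$$\sum_{S:\Delta_S>v}x_S\le\sum_{l=1}^rd_{S_l}\le\sum_{l=1}^r\sum_{S\preceq S_l}y_S\le\sum_{S:\Delta_S>v}y_S.$$

Integrating over $v$ gives $\sum_S\Delta_Sx_S\le\sum_S\Delta_Sy_S$. ∎

**Lemma 8** (Cost of the hedged plan). *If all means lie in $(\beta,1-\beta)$, the hedged plan costs at most $1800\,\beta^{-1/2}\kappa(\mathcal G)\,\mathrm{LP}(\mu)$.*

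*Proof.* Write $\kappa=\kappa(\mathcal G)$. The bounds on $\mathrm{kl}$ in Section 2.1 and $d_S\le\bar d_S<2d_S$ give

$$\beta^{1/2}\,\bar d_S^{-1/2}\le\Delta_S\le\bar d_S^{-1/2}.\tag{15}$$

*Step 1: move the optimum to the leaders.* For a leader $J$, put $w_J=2\sum_{S:\pi(S)=J}y_S$. Recall that $\pi(S)\preceq S$ and $\bar d_{\pi(S)}\ge\bar d_S$. Then (14) and (15) give

$$\sum_{J\preceq S}w_J\ge\bar d_S,\qquad\sum_Jw_J\bar d_J^{-1/2}\le2\beta^{-1/2}\sum_i\Delta_iy_i.\tag{16}$$

From now on, $J$ and $S$ range over leaders.

*Step 2: charge each leader to its ancestors.* Fix $S$. For $J\preceq S$, put $r_J=w_J/\bar d_S$ and $A_J=2Z_S/x_J$. By (8) and (16), $A_J\ge1$, $\sum_J1/A_J\le1/2$ and $\sum_Jr_J\ge1$.

Call $J$ *heavy* if $r_JA_J\ge1$. The sum of $r_J$ over heavy $J$ is at least $1/2$, and hence so is the sum of $\min(1,r_J)$.

Let $\psi(r)=\min(r^{1/4},r^{-1})$. Considering $r_J\le1$ and $r_J>1$ separately shows that every heavy $J$ satisfies $\min(1,r_J)\le r_J\psi(r_J)A_J^{1/4}$. Therefore $1\le2\sum_{J\text{ heavy}}r_J\psi(r_J)A_J^{1/4}$. Multiplying by $x_S\bar d_S^{-1/2}$, summing over $S$ and using (15), we obtain

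$$\sum_S\Delta_Sx_S\le2\sum_{J:w_J>0}w_J\Gamma_J,\qquad\Gamma_J=\sum_{S\succeq J}\frac{x_S}{\bar d_S^{3/2}}\,\psi\Big(\frac{w_J}{\bar d_S}\Big)\Big(\frac{2Z_S}{x_J}\Big)^{1/4}.\tag{17}$$

*Step 3: simplify the charges.* By (7),

$$\frac{x_S}{\bar d_S^{3/2}}\Big(\frac{2Z_S}{x_J}\Big)^{1/4}=2^{1/4}\,b_J^{-1/2}\lambda_S^{3/2}\cdot b_S^{1/2}Z_J^{1/4}Z_S^{-3/4}.$$

We have $Z_S\ge b_S$. For $S\succeq J$, (8) also gives $Z_S\ge\frac34Z_J$. Let $\chi(v)=\min(v^{1/2},v^{-1/4})$. Since $2^{1/4}(4/3)^{3/4}<3/2$,

$$\Gamma_J\le\tfrac32\,b_J^{-1/2}\sum_{S\succeq J}\lambda_S^{3/2}\,\psi(w_J/\bar d_S)\,\chi(b_S/Z_J).$$

*Step 4: sum over antichains.* For $p,q\in\mathbb Z$, group together the leaders $S\succeq J$ with $\bar d_S=2^p$ and $2^q\le b_S<2^{q+1}$. Distinct leaders with the same rounded demand are incomparable, so each nonempty group is an antichain. The weights in a group differ by a factor less than $2$. By (4), the sum of $\lambda_S^{3/2}$ over a group is at most $2^{3/2}\kappa\lambda_J^{1/2}<3\kappa\lambda_J^{1/2}$.

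Geometric series give

$$\sum_p\psi(w_J2^{-p})\le\frac1{1-2^{-1/4}}+2<9,$$

$$\sum_q\ \sup_{2^q\le b<2^{q+1}}\chi(b/Z_J)\le1+\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}<11.$$

Hence $\Gamma_J\le450\kappa(\lambda_J/b_J)^{1/2}=450\kappa\,\bar d_J^{-1/2}$. Substituting into (17) and using (16) proves the lemma. ∎

### 4.5 Lower Bounds for Arbitrary Policies

Both lower bounds use a common arm $0$ with mean $1/2$. Each agent $i$ also has a private arm with mean $1/2+\delta_i$, where $0<\delta_i\le1/5$. These instances lie in $\mathcal M_\beta$.

The demand for arm $0$ at gap $\delta$ is $d(\delta)=-2/\log(1-4\delta^2)$. The power series of the logarithm shows that $\delta^2d(\delta)$ is decreasing and that

$$\frac1{3\delta^2}\le d(\delta)\le\frac1{2\delta^2}\qquad(0<\delta\le1/5).\tag{18}$$

**Lemma 9** (Cost of a fork). *If $\mathcal G$ has a fork, then $\Pi_\beta(\mathcal G)\ge48/41$.*

*Proof.* Let $j$ reach the mutually unreachable agents $i$ and $i'$. Neither of them is an ancestor of $j$. Give only these three agents access to arm $0$, and consider a $\rho$-competitive policy. Put $\delta=1/5$, $d=d(\delta)$ and $d'=d(3\delta/4)$, so that $d\le\frac9{16}d'$.

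If all three gaps equal $\delta$, then $\mathrm{LP}\le\delta d$. Thus $u_T=\mathbb En_j^0(T)/\log T$ is at most $\rho d+o(1)$.

Now lower the gaps of $i$ and $i'$ to $3\delta/4$. By locality, $u_T$ is unchanged. By (13), the new regret divided by $\log T$ is at least

$$\delta u_T+\tfrac32\delta(d'-u_T)-o(1)\ge\delta d'\big(\tfrac32-\tfrac9{32}\rho\big)-o(1).$$

Assigning $d'$ to $j$ is feasible, so now $\mathrm{LP}\le\delta d'$. Therefore $\rho\ge\frac32-\frac9{32}\rho$. ∎

**Lemma 10** (Oversampling is necessary). *Every digraph satisfies $\Pi_\beta(\mathcal G)\ge\kappa(\mathcal G)/13$.*

*Proof.* Give every agent access to arm $0$ and to its private arm, and consider a $\rho$-competitive policy. We construct weights that satisfy (4) with $\kappa=13\rho$.

Working upstream from the sink components, define

$$W_S=\max_I\ |I|\min_{S'\in I}\lambda_{S'}^{3/2},\qquad\lambda_S=\max\Big\{1,\Big(\frac{W_S}{13\rho}\Big)^2\Big\}.$$

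Here $I$ ranges over antichains of components $S'\succ S$, and $W_S=0$ if there are none. Note that $S\preceq S'$ implies $\lambda_S\ge\lambda_{S'}$. These weights satisfy (4) for every $I\ne\{S\}$. It remains to prove $\lambda_S\le13\rho$.

*Step 1: chain instances.* Choose one representative agent in each component. Say that an instance *ends at $S$ with gap $\delta$* if there is a chain $S_1\prec\dots\prec S_r=S$ with the following properties:

- the representative of $S_1$ has gap at most $1/(120\rho N)$;
- each later representative on the chain has at most half the gap of the previous one;
- the representative of $S$ has gap $\delta$;
- all other agents, called *idle*, have gap $1/5$.

Consider the allocation in which every agent meets its own demand. By (18), it costs at most

$$\sum_i\frac1{2\delta_i}\le\frac1\delta+\frac{5N}2\le\frac2\delta.\tag{19}$$

The expected regret is therefore at most $(2\rho/\delta+o(1))\log T$. An idle agent pays $1/5$ for each pull of arm $0$, and $10\rho/\delta\le1/(12\delta^2)$. Hence

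$$\limsup_{T\to\infty}\sum_{i\text{ idle}}\frac{\mathbb En_i^0(T)}{\log T}\le\frac1{12\delta^2}.\tag{20}$$

*Step 2: forced oversampling.* We claim that every instance $\mu$ ending at $S$ with gap $\delta$ satisfies

$$\liminf_{T\to\infty}\sum_i\frac{\mathbb E_\mu n_i^0(T)}{\log T}\ge\xi,\qquad\text{where }\xi=\frac{\lambda_S}{3\delta^2}.\tag{21}$$

We use induction from the sinks. If $\lambda_S=1$, the claim follows from (13) and (18).

Otherwise $W_S=13\rho\lambda_S^{1/2}$. Let $I$ attain $W_S$, and put

$$\theta=\min_{S'\in I}\lambda_{S'}\in[1,\lambda_S],\qquad\delta'=\frac\delta2\sqrt{\theta/\lambda_S}\le\frac\delta2.$$

Then $\xi=\theta/(12\delta'^2)$. Suppose (21) fails. We restrict attention to an infinite sequence of horizons along which $\sum_i\mathbb E_\mu n_i^0(T)\le\xi\log T$.

Let $i$ represent some $S'\in I$. Obtain $\mu^{(i)}$ from $\mu$ by lowering the gap of $i$ to $\delta'$. This instance ends at $S'$ with gap $\delta'$. Under $\mu^{(i)}$, the expected pulls of arm $0$ satisfy three bounds, up to $o(\log T)$:

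- the whole network makes at least $4\xi\log T$, by the induction hypothesis;
- the idle agents make at most $\xi\log T$, by (20) at gap $\delta'$;
- the representatives of the original chain make at most $\xi\log T$, because $i$ is not their ancestor and so they behave as under $\mu$.

Consequently, $\mathbb E_{\mu^{(i)}}n_i^0(T)\ge(2\xi-o(1))\log T$.

Now let $\mu'$ lower the gaps of all the representatives of $I$ to $\delta'$ simultaneously. None of them is an ancestor of another. By locality, each such $i$ behaves as under $\mu^{(i)}$. Therefore

$$\limsup_{T\to\infty}\frac{\mathbb E_{\mu'}R(T)}{\log T}\ge2\xi\delta'|I|=\frac{|I|\theta}{6\delta'}.$$

On the other hand, take the allocation in (19) and add $d(\delta')$ at the representative of $S$. This is feasible for $\mu'$, so

$$\mathrm{LP}(\mu')\le\frac2\delta+\frac{\delta}{2\delta'^2}\le\frac{\delta}{\delta'^2}.$$

Competitiveness gives $|I|\theta\le6\rho\delta/\delta'=12\rho\sqrt{\lambda_S/\theta}$. This says $W_S\le12\rho\lambda_S^{1/2}$, a contradiction. So (21) holds.

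*Step 3: conclusion.* Take an instance whose chain consists of $S$ alone, with gap $\delta$. Every pull of arm $0$ costs at least $\delta$. By (19) and (21), $\lambda_S/(3\delta)\le2\rho/\delta$. Thus $\lambda_S\le6\rho$. ∎

### 4.6 The Price of One-Way Communication

We can now state the main result.

**Theorem 2.** *Let $\mathcal G$ be any digraph and let $\beta\in(0,1/4]$.*

*(a) If $\mathcal G$ has no fork, then Algorithm 1 with the greedy plan satisfies $\mathbb ER(T)/\log T\to\mathrm{LP}(\mu)$ for every access matrix and every instance. In particular, $\Pi_\beta(\mathcal G)=1$. If $\mathcal G$ has a fork, then $\Pi_\beta(\mathcal G)\ge48/41$.*

*(b) In all cases,*

$$\frac{\kappa(\mathcal G)}{13}\le\Pi_\beta(\mathcal G)\le\frac{1800}{\sqrt\beta}\,\kappa(\mathcal G).$$

*The upper bound is achieved by Algorithm 1 with the hedged plan, which does not depend on $\beta$ or $T$.*

*Proof.* By Theorem 1(b), $\mathbb ER(T)/\log T$ converges to the cost of the plan. Part (a) follows from Lemmas 7 and 9, and part (b) from Lemmas 8 and 10. ∎

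**Corollary 1.** *Every digraph with $N$ agents and depth at most $h$ has $\kappa(\mathcal G)\le N^{1-3^{1-h}}$. If $N\ge2h$, some such digraph has $\kappa(\mathcal G)\ge\frac16N^{1-3^{1-h}}$. The worst price over these digraphs is therefore $\Theta(N^{1-3^{1-h}})$, with constants depending only on $\beta$.*

*Proof.* For the upper bound, let $q=N^{3^{1-h}}$, and let $l(S)$ be the size of a longest chain ending at $S$. Set $\lambda_S=q^{3^{h-l(S)}-1}$. Then $1\le\lambda_S\le N/q$, and $\lambda_{S'}^{3/2}\le\lambda_S^{1/2}/q$ whenever $S\prec S'$. Since $|I|\le N$, (4) holds with $\kappa=N/q$.

The lower bound is trivial for $h=1$. For $h\ge2$, form $h$ layers, with all edges from each layer to the next. For $2\le l\le h$, let $\omega_l=2\cdot3^{l-h-1}$ and give layer $l$ exactly $m_l=\lceil\omega_lN/2\rceil$ agents. These sizes sum to at most $N/2+h-1<N$. Put the remaining agents in layer 1.

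Take weights satisfying (4), and let $\theta_l$ be the least weight in layer $l$. Then

$$\theta_h\ge1,\qquad\theta_l\ge(m_{l+1}/\kappa)^2\,\theta_{l+1}^3,\qquad\kappa\ge\theta_1.$$

Iterating gives $\kappa\ge\prod_{l=2}^h(m_l/\kappa)^{2\cdot3^{l-2}}$, which rearranges to $\kappa\ge\prod_{l=2}^hm_l^{\omega_l}$. Finally, $\sum_l\omega_l=1-3^{1-h}$ and

$$\sum_l\omega_l\log\frac1{\omega_l}\le\sum_{r\ge0}\tfrac23\,3^{-r}\log\big(\tfrac32\,3^r\big)=\log\tfrac32+\tfrac12\log3<\log3.$$

Hence $\kappa\ge\frac13(N/2)^{1-3^{1-h}}$. ∎

## 5 Numerical Examples

The values in this section are evaluations of the formulas above.

First consider the six-agent example of [1] on a strongly connected digraph. Only agents 3 and 4 have a choice. Their arms have means $(0.8,0.6,0.5)$ and $(0.5,0.3,0.2)$. The last arm of each is optimal for another agent, so it causes bounded regret by Theorem 1(c). The coefficients of $\log T$ are as follows.

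| Agent | Bound (1) | Exact limit (12) |
|---|---|---|
| 3 | $133.3\,\alpha$ | $0.2/\mathrm{kl}(0.6,0.8)\approx1.91$ |
| 4 | $133.3\,\alpha$ | $0.2/\mathrm{kl}(0.3,0.5)\approx2.43$ |

For Bernoulli rewards, (13) shows that no consistent policy can lower either limit.

Next consider a hub that broadcasts to $m$ leaves. Condition (4) gives $m\le\kappa\lambda_{\rm hub}^{1/2}\le\kappa^{3/2}$. Weight $m^{2/3}$ at the hub and weight $1$ at the leaves attain this bound, so $\kappa=m^{2/3}$.

The greedy plan does worse for large $m$. Give the hub gap $\delta$ and the leaves gap $\delta/2$. The greedy plan then costs at least $\frac38m\,\delta\,d(\delta/2)$, while $\mathrm{LP}\le\delta\,d(\delta/2)$. Hedging thus reduces the ratio from order $m$ to the optimal order $m^{2/3}$.

## 6 Conclusions and Future Work

We studied cooperative bandits with arm-access constraints on arbitrary digraphs. On networks without forks, which include all strongly connected ones, a single algorithm is asymptotically optimal on every Bernoulli instance. On all other networks this fails for some access matrix, and the unavoidable ratio has order $\kappa(\mathcal G)$.

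The constants in Theorem 2(b) were not optimized, and our optimality statements are asymptotic in $T$. Open questions include the exact price of a digraph with forks, the price of a particular access matrix, and finite-horizon versions of Theorem 2.
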